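# Metric-Free Sample Complexity for k-Server with Independent Requests

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $k$-server problem with distributional advice. Each request is drawn independently from its own unknown distribution. The algorithm sees $N$ sample request sequences and competes with the best online algorithm that knows the distributions.

We show that $N=\widetilde O(k/\varepsilon^2)$ samples suffice to come within a factor $1+\varepsilon$ of this benchmark in expectation, up to an additive $\varepsilon$ times the diameter of the initial configuration. This holds on every separable metric space and for all request distributions with finite first moments. The bound does not depend on the number of requests, or on the size, dimension or aspect ratio of the space. The algorithm can also be made $O(k/\varepsilon)$-competitive on worst-case inputs. Finally, for large $k$ and small $\varepsilon$, we show that $\Omega(\log k/\varepsilon^2)$ samples are necessary.

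## 1. Introduction

An online algorithm must act before it knows its input, but it often has records of earlier inputs. Diakonikolas et al. (2021) formalized this as *distributional advice*: the algorithm receives samples from the input distribution and is compared with an online algorithm that knows the distribution exactly. For ski-rental and prophet inequalities under log-concave distributions, they showed that polynomially many samples give a ratio of $1+\varepsilon$.

Both of those problems ask for one stopping decision. In this work we consider the $k$-server problem (Manasse et al., 1990), which has arbitrarily many decisions and a state space that may be infinite. A central fact of its worst-case theory is that the competitive ratio is bounded by a function of $k$ alone (Fiat et al., 1994; Koutsoupias & Papadimitriou, 1995). We prove the corresponding statement for sample complexity when requests are independent. It holds even in spaces, such as Hilbert space, where no fixed number of samples can estimate the request distributions.

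### 1.1. Problem Statement

Let $(M,d)$ be a separable metric space and let $k\ge2$. A *configuration* is a multiset of $k$ points. We write $d(C,C')$ for the minimum cost of a perfect matching between two configurations, and $d(\zeta,C)$ for the distance from a point $\zeta$ to the nearest point of $C$.

The servers start in a configuration $S_1$ of diameter $\Delta$. In round $t=1,\dots,T$, the algorithm sees a request $\xi_t\in M$, moves from $S_t$ to some $S_{t+1}\ni\xi_t$, and pays $d(S_t,S_{t+1})$.

The input is drawn from $D=D_1\times\dots\times D_T$, where $\mathbf E_{\zeta\sim D_t}d(\zeta,S_1)<\infty$ for each $t$. We call such a $D$ a *product input*. The $D_t$ are otherwise arbitrary. A *sample* is a whole sequence drawn from $D$. We denote by $\mathrm{OPT}_D$ the least expected cost of an online algorithm that knows $D$.

**Robustness and Consistency.** A sample-based algorithm $\mathcal A$ is *$(1+\varepsilon)$-consistent* if, for every product input,
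$$\mathbf E[\mathrm{cost}(\mathcal A)]\le(1+\varepsilon)\,\mathrm{OPT}_D+\varepsilon\Delta. \tag{1}$$
The expectation is over the samples and the input. The additive term vanishes when the servers start at one point. No strategy beats $\mathrm{OPT}_D$, so by Markov's inequality the learned strategy satisfies (1), with $10\varepsilon$ in place of $\varepsilon$, with probability $0.9$ over the samples.

The algorithm is *$\beta$-robust* if, for all samples and all request sequences, it pays at most $\beta$ times the offline optimum plus a constant that depends on neither. Our question is the following.

*"Can a number of samples that depends only on $k$ and $\varepsilon$ give a consistent and robust $k$-server algorithm?"*

### 1.2. Our Results

Some restriction on the dependence between requests is needed.

**Observation 1.1.** *Let $k=2$ and $\varepsilon<1/4$. No fixed number of samples achieves (1) for all correlated inputs.*

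*Proof.* Take points $a,b,c$ at mutual distance 1, with servers at $a,b$. Request a uniformly random word $z\in\{a,b\}^L$, then $c$, then $f(z)\in\{a,b\}$. An algorithm that knows $f$ pays 1. If $f$ is random and $L$ is large, then $z$ is unlikely to appear in a sample, and the learner pays at least $3/2-o(1)$. □

Under independence, no assumption on the shape of the distributions is needed.

**Result 1.** *For product inputs on any separable metric space, $O(\varepsilon^{-2}k\log k\log(k/\varepsilon))$ samples give a $(1+\varepsilon)$-consistent algorithm (see Theorem 2.2).*

The algorithm is dynamic programming on the empirical distributions. It runs in polynomial time for fixed $k$, but its running time is exponential in $k$.

**Result 2.** *In the same setting, and with the same sample bound, there is an algorithm that is both $(1+\varepsilon)$-consistent and $O(k/\varepsilon)$-robust (see Theorem 2.8).*

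**Result 3.** *For $k\ge17$ and $\varepsilon\le1/12$, every $(1+\varepsilon)$-consistent algorithm needs $\Omega(\varepsilon^{-2}\log k)$ samples, even on a uniform metric (see Theorem 2.9).*

For such $k$, the dependence on $\varepsilon$ is therefore tight up to a logarithm. We leave open the gap between $\log k$ and $\widetilde O(k)$.

**Techniques.** The excess cost is at most a sum of sampling errors along the algorithm's trajectory. That trajectory depends on the samples, so we control all possible trajectories at once, one distance scale at a time. Nothing bounds the number of scales or rounds, and two ideas deal with this.

First, every server of the algorithm sits where a server of the optimal online algorithm is, or once was. We describe the algorithm relative to these $k$ moving points. A tight group of servers traveling together then costs nothing to describe, and one unit of movement generates only $\widetilde O(k)$ scale-weighted bits over all scales (Section 2.2).

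Second, we cannot afford to name the round in which a description changes. We locate it using clocks that measure the opportunities for sampling error (Section 2.3).

### 1.3. Related Work

**Stochastic $k$-Server.** For known i.i.d. requests, Cogill & Lall (2006) gave a 2-approximation to the optimal online policy. Dehghani et al. (2017) studied known product inputs and gave polynomial-time approximations with ratio 3 on the line and $O(\log n)$ on $n$ points. Two recent preprints prove $O(\log k)$ ratios against the offline optimum for i.i.d. requests (arXiv:2612.11992; arXiv:2612.20155). These guarantees do not approach ratio 1.

**Learning Online Policies from Samples.** Guo et al. (2021) analyzed the product empirical distribution for auctions and stopping problems. Jin et al. (2024) showed that, for prophet inequalities with independent values in $[0,1]$, the sample complexity of additive error does not depend on the horizon. We use the same algorithm, and their idea of treating its errors as a martingale in reverse time.

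**Comparison with (Coester & Tudose, 2026).** This is the closest sample bound we know. For metrical task systems with $n$ states, diameter $L$ and i.i.d. requests, they obtain additive error $\varepsilon$ per step from $\widetilde O(nL^2/\varepsilon^2)$ sampled requests. They also treat Markov requests, which we do not. For $k$-server, $n$ is the number of configurations, so their bound is infinite already on an interval. Ours is multiplicative, allows time-varying distributions, and depends on neither $n$ nor $L$.

**Tools.** The decomposition by scales is a form of chaining (Talagrand, 2014). Our mixtures over descriptions follow the idea of tracking experts (Herbster & Warmuth, 1998). The harmonic sum in Lemma 2.4 is familiar from metric embeddings (Fakcharoenphol et al., 2004), and Section 2.4 uses doubling as in Fiat et al. (1994).

## 2. The k-Server Problem

Subsection 2.1 reduces Result 1 to a deviation bound, which is proved in Subsections 2.2 and 2.3. Subsections 2.4 and 2.5 prove Results 2 and 3.

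All constants hidden in $O(\cdot)$ are absolute, and $\ln^+x=\max(0,\ln x)$. A schedule is *lazy* if in each round it moves exactly one server, onto the request, possibly by distance zero.

### 2.1. Multiplicative Guarantee for Independent Requests

For a function $V$ on configurations, define
$$(B_\zeta V)(C)=\min_{x\in C}\{d(x,\zeta)+V(C-x+\zeta)\}.$$

**Fact 2.1.** *If $V$ is 1-Lipschitz, then so is $B_\zeta V$, and $0\le B_\zeta V(C)-V(C)\le2d(\zeta,C)$. Moreover, $B_\zeta V(C)\le d(C,C')+V(C')$ whenever $\zeta\in C'$.*

*Proof.* For the first claim, move matched servers in the two configurations. The second follows from $|V(C-x+\zeta)-V(C)|\le d(x,\zeta)$. For the third, move the server of $C$ that is matched to $\zeta$. □

Let $V_{T+1}=0$ and $V_t=\mathbf E_{\zeta\sim D_t}B_\zeta V_{t+1}$. By Fact 2.1 and backward induction, $V_1(S_1)=\mathrm{OPT}_D$, and a deterministic lazy policy attains this value.

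**Algorithm 1** Empirical Dynamic Programming

1. **Input:** samples $(\zeta_{1,j},\dots,\zeta_{T,j})$ for $j=1,\dots,N$.
2. Let $\hat V_{T+1}=0$ and $\hat V_t=\frac1N\sum_jB_{\zeta_{t,j}}\hat V_{t+1}$.
3. Serve $\xi_t$ with the first server $x\in S_t$ that minimizes $d(x,\xi_t)+\hat V_{t+1}(S_t-x+\xi_t)$.

Each decision evaluates these functions on at most $(NT+k+1)^k$ configurations.

**Theorem 2.2.** *There is an absolute constant $c$ such that the following holds for all $k\ge2$ and $\varepsilon\in(0,1]$. If $N\ge c\,\varepsilon^{-2}k\ln k\ln(k/\varepsilon)$, then Algorithm 1 satisfies (1) for every product input on every separable metric space.*

Define
$$g_t(C,\zeta)=B_\zeta\hat V_{t+1}(C)-\hat V_{t+1}(C).$$
This function is 2-Lipschitz in $C$, lies in $[0,2d(\zeta,C)]$, and depends only on the samples of rounds after $t$.

For a function of $\zeta$ in round $t$, a bar denotes its mean under $D_t$ and a hat its average over $\zeta_{t,1},\dots,\zeta_{t,N}$. Thus $\hat g_t=\hat V_t-\hat V_{t+1}$. Telescoping and the Lipschitz property give, for any configurations $C_a,\dots,C_b$,
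$$\Big|\sum_{t=a}^b\hat g_t(C_t)-\big(\hat V_a(C_a)-\hat V_{b+1}(C_a)\big)\Big|\le2\sum_{t=a}^{b-1}d(C_t,C_{t+1}). \tag{2}$$

Let $S$ and $O$ be lazy schedules for the same requests, both starting at $S_1$. Let $\ell_t$ be the total distance they move in round $t$, and put $\Lambda=\sum_t\ell_t$. Define the *load*
$$w_t=\ell_t+\hat g_t(S_t)+\mathop{\mathbf E}_{\zeta\sim D_t}\big[d(\zeta,S_t)+d(\zeta,O_t)\big],\qquad W=\sum_tw_t.$$

**Lemma 2.3** (Deviation Bound)**.** *Let $\eta\in(0,1)$ and $N\ge\max(k,1/\eta)$. Fix a request sequence and a lazy schedule $O$ for it. Let $S$ be a lazy schedule for it that may depend on the samples. Then*
$$\mathbf E\sum_t\big[(1-\eta)\bar g_t(S_t)-\hat g_t(S_t)\big]\le O\Big(\frac{k\ln k\ln N}{\eta N}\Big)\,(\mathbf EW+\Delta).$$

*Proof of Theorem 2.2.* Let $S$ be the schedule of Algorithm 1. Its expected cost $\mathrm{ALG}$ is finite by the moment assumption, and is at least $\mathrm{OPT}_D$. Its cost in round $t$ equals
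$$g_t(S_t,\xi_t)-\hat g_t(S_t)+\hat V_t(S_t)-\hat V_{t+1}(S_{t+1}).$$
The expectation of a minimum is at most the minimum of the expectations, so backward induction gives $\mathbf E\hat V_t\le V_t$. Also, $\xi_t$ is independent of the samples and the earlier requests. Hence
$$\mathrm{ALG}\le\mathrm{OPT}_D+\mathbf E\sum_t[\bar g_t(S_t)-\hat g_t(S_t)].$$

Let $O$ be the schedule of the optimal online policy, which does not depend on the samples. Both $S$ and $O$ are online and pay at least the distance from each request to their nearest server. So each of the two distance terms in $W$ has expected sum at most $\mathrm{ALG}$, and $\mathbf E\sum_t\bar g_t(S_t)\le2\,\mathrm{ALG}$. By (2), $\mathbf E\sum_t\hat g_t(S_t)\le3\,\mathrm{ALG}$. Therefore $\mathbf EW\le7\,\mathrm{ALG}$.

Set $\eta=\varepsilon/18$, and take $c$ large enough that the coefficient in Lemma 2.3 is at most $\eta$. Applying the lemma conditionally on the requests gives $\mathrm{ALG}\le\mathrm{OPT}_D+9\eta\,\mathrm{ALG}+\eta\Delta$. This implies (1). □

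### 2.2. Compressing Lazy Schedules

In this subsection and the next, the requests and $O$ are fixed. "Time $t$" is the moment before round $t$, for $1\le t\le T$.

Let $R\le\Delta+\Lambda$ be the diameter of the set of initial points and requests. If $R=0$, then $S$ is constant and Lemma 2.3 is immediate. Otherwise put $r_0=kR$. The *scales* are $r_0,r_0/2,r_0/4,\dots$. An *$r$-cell* is a maximal interval of times on which $\lfloor(\text{distance moved by }O\text{ so far})/r\rfloor$ is constant. We will often use
$$\sum_{r\le L}r\le2L,\qquad\sum_rr\ln^+(L/r)=O(L). \tag{3}$$

**Lemma 2.4** (Compression)**.** *For each scale $r$ there are a finite set of* files*, a default file $F_0$, and weights $q^r_t(F,F')\ge0$ with $\sum_{F'}q^r_t(F,F')\le1$. They are determined by the requests and $O$, and $q^r_t$ depends on $t$ only through its $r$-cell. Each file $F$ specifies configurations $F(1),\dots,F(T)$ that move at most $k$ times as far as $O$ in each round.*

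*For every lazy schedule $S$ there are configurations $A^r_t$ and numbers $U_r\ge0$ such that:*

*(a) $d(A^r_t,S_t)\le3r$, and $A^{r_0}_t=S_1$.*

*(b) $\sum_rrU_r=O(k\ln k)\,\Lambda$.*

*(c) Time splits into at most $1+U_r$ intervals, called $r$-pieces, with the following property. For any times $a_1>\dots>a_m$, there are files $F_1,\dots,F_m$ such that $F_j(t)=A^r_t$ throughout the piece containing $a_j$, and*
$$\sum_j\ln\frac1{q^r_{a_j}(F_{j-1},F_j)}\le m+O(U_r\ln k).$$

*Proof.* At scale $r_0$, use a single file that is constantly $S_1$, with weight 1 and $U_{r_0}=0$. For $r<r_0$, put $\delta=r/k$. We consider the $2k$ labeled servers of $S$ and $O$ together.

**Marks.** The *mark* $(o,i)$ is the position of the $O$-server $o$ at the first time it has traveled at least $i\delta$. The rounds in which an $S$-server serves requests cut time into intervals, which we call its *stays*. At the start of a stay, the server shares its position with some $O$-server $o$. If $o$ has traveled a distance $L$ by then, we give the stay the mark $(o,\lfloor L/\delta\rfloor)$. This mark is within $\delta$ of the server.

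**Epochs and groups.** Fix $z\in[0,1)$. An *epoch* is a maximal interval of times $t$ on which $\lfloor z+(\ell_1+\dots+\ell_{t-1})/r\rfloor$ is constant. The total movement inside an epoch is less than $r$.

At any time, join two servers if they are within $\delta/(8k)$, and call the connected components *groups*. Each group has diameter less than $\delta/4$. A group is *isolated* if it is farther than $5r$ from all other servers. The groups of an epoch are those of its first time. Such a group is *calm* if it is isolated at that time and its diameter stays at most $\delta$ throughout the epoch.

**Descriptions.** The description of an epoch has one record for each $S$-server. Consider a group with $n\ge1$ servers of $S$, and let $x$ be the first of them.

- If the group is calm and contains an $O$-server, the record of $x$ is "$n$ servers follow $o$", where $o$ is the group's first $O$-server.
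- Otherwise the record of $x$ is "$n$ servers rest at the mark of this stay", naming the stay of $x$ at the start of the epoch.

All other records are blank. Let $A^r_t$ be the configuration described at time $t$. A following server has error at most $\delta$. A resting server has error at most $5\delta/4$ plus its own movement in the epoch. Summing over servers proves (a).

The *default description* is that of the first epoch, with every isolated group treated as calm. It does not depend on $S$. Let $U'_r$ count the record changes as we pass from the default description through all the epochs in order. We claim that, for some $z$,
$$\sum_rrU'_r=O(k\ln k)\,\Lambda. \tag{4}$$

**Changes come from groups that are not calm.** If two epochs are separated by a round with $\ell_t>r$, we allow $k$ changes. By (3), these contribute $O(k\Lambda)$ to (4).

Otherwise, the total movement between the starts of the two epochs is at most $2r$. A set that is a calm group in both epochs keeps its records. This is clear if it contains an $O$-server. If it does not, none of its members can have served a request, since that would put an $O$-server at the same point.

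Now let $K$ be a calm group of only one of the two epochs. At the start of the other, $K$ is farther than $3r$ from the remaining servers and has diameter less than $5r$. So it is either one group that is not calm, or a union of several groups that are not isolated. Thus the number of changes is at most twice the number of non-calm groups in the two epochs.

The changes from the default description to the first epoch involve only groups that are isolated but not calm. It remains to count the two kinds of non-calm groups.

**Groups that are not isolated.** Let $n_r(t)$ be their number at time $t$. Let $\kappa_t(s)$ be the number of components when servers within distance $s$ are joined. Then
$$n_r(t)\le2\big(\kappa_t(r/(8k^2))-\kappa_t(5r)\big).$$
The function $\kappa_t$ is monotone and at most $2k$, so telescoping gives $\sum_rn_r(t)=O(k\ln k)$.

Choose $z$ uniformly at random. Time $t+1$ starts an epoch with probability at most $\ell_t/r$. The term $n_r(1)$ matters only if there is a second epoch, which has probability at most $\Lambda/r$. So these groups contribute $O(k\ln k)\Lambda$ to (4) in expectation. Fix a $z$ that does at least as well.

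**Groups that are isolated but not calm.** Let $\psi_r(s)$ be the length of $[0,s]\cap[\delta/4,\delta/2]$. During an epoch, give each isolated group $K$ the potential
$$\frac1{|K|}\sum_{\{x,y\}\subseteq K}\psi_r(d(x,y)).$$
It starts at zero. Suppose two members become more than $\delta$ apart. Then every other member is farther than $\delta/2$ from one of them, so the potential is at least $\frac{|K|-1}{|K|}\cdot\frac\delta4\ge\frac r{8k}$.

We now bound the growth of these potentials over all scales together. Split each round into two single-server moves, and suppose $x$ moves a distance $\ell$. Let $y$ be the $i$-th closest server to $x$ before the move. The pair $\{x,y\}$ can raise a potential at scale $r$ only if $d(x,y)<\delta/2$ before the move. In that case isolation forces the $i$ closest servers to lie in the group of $x$, so $|K|\ge i$.

The intervals $[\delta/4,\delta/2]$ of different scales have disjoint interiors. Hence the pair raises all potentials by at most $\ell/i$ in total, and the move raises them by $O(\ell\ln k)$. These groups therefore contribute $O(k\ln k)\Lambda$ as well, which proves (4).

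For a stay $I$, write $\ell(I)=\sum_{t\in I}\ell_t$. Put
$$U_r=U'_r+\sum_I\ln^+(\ell(I)/r),$$
where the sum is over the stays of all $S$-servers. Since $\sum_I\ell(I)=k\Lambda$, part (b) follows from (3) and (4).

**Files.** A file has $k$ registers. Each holds a multiplicity, a mode ("rest" or "follow $o$") and a mark, and the multiplicities sum to $k$. This defines $F(t)$ in the obvious way. The default file realizes the default description.

Let $q^r_t(F,F')$ be the probability that the following procedure turns $F$ into $F'$. Choose $u\ge0$ with probability $2^{-u-1}$ and make $u$ updates. Each update picks a register, a multiplicity and a mode uniformly at random. With probability $1/2$ it keeps the old mark. Otherwise it picks $o$ uniformly and writes $(o,i)$, where $i\in\mathbb Z$ has probability proportional to $(1+|i-i_o|)^{-2}$. Here $i_o$ is $\lfloor L/\delta\rfloor$ for the distance $L$ that $o$ has traveled by the start of the $r$-cell of $t$. Invalid final outcomes are discarded.

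The $r$-pieces are the maximal intervals of constant description. Given $a_1>\dots>a_m$, obtain $F_j$ from $F_{j-1}$ by updating the registers whose records differ, and keep marks whenever possible. This takes at most $2U'_r$ updates. Since the times decrease, the mark of each stay $I$ is written at most once.

When that mark is written, the current epoch began during $I$. So $|i-i_o|\le1+k(2+\ell(I)/r)$. Each update thus adds $O(\ln k)$ to the sum in (c), plus $2\ln^+(\ell(I)/r)$ if it writes the mark of $I$. This proves (c). □

### 2.3. Proof of the Deviation Bound

There are finitely many lazy schedules. For each, fix the objects given by Lemma 2.4. Let $\mathcal G_t$ be generated by the samples of rounds $t,\dots,T$.

**Layers.** Fix a scale $r<r_0$. An *expert* is a pair $e=(F,F')$ of files of scales $r$ and $2r$. Let $q_t(e',e)$ be the product of the two transition weights. If $d(F(t),F'(t))\le9r$, define
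$$\phi_t(e,\zeta)=\big(g_t(F(t),\zeta)-18r\big)^+-\big(g_t(F'(t),\zeta)-36r\big)^+.$$
Otherwise set $\phi_t(e,\zeta)=0$. Since $g_t$ is 2-Lipschitz,
$$0\le\phi_t(e,\zeta)\le\min\{36r,\ g_t(F(t),\zeta)\}.$$

Let $\phi^r_t$ be the same expression for the configurations $A^r_t$ and $A^{2r}_t$, which are within $9r$ of each other. Telescoping over scales gives
$$g_t(S_t,\zeta)=\big(g_t(S_1,\zeta)-18r_0\big)^++\sum_{r<r_0}\phi^r_t(\zeta). \tag{5}$$
If $\phi^r_t(\zeta)>0$, then $g_t(S_t,\zeta)>12r$. Hence
$$\phi^r_t(\zeta)>0\ \Longrightarrow\ d(\zeta,S_t)>6r. \tag{6}$$

The first term of (5) is a $\mathcal G_{t+1}$-measurable function of $\zeta$. Its empirical average is therefore unbiased, and it contributes at most zero to Lemma 2.3. It remains to bound the expectation of
$$X_r=\sum_t\big[(1-\eta)\bar\phi^r_t-\hat\phi^r_t\big].$$

**Runs.** Put $\lambda=\eta N/(36r)$ and
$$y_t(e)=\exp\big(\lambda[(1-\eta)\bar\phi_t(e)-\hat\phi_t(e)]\big),\qquad p_t(e)=(y_t(e)-1)^+.$$
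A *run* is a triple $(e,a,b)$ with $a\ge b$. Dropping $e$ from the notation, its value is $Z=p_a$ if $a=b$, and $Z=p_ap_b\prod_{b<t<a}y_t$ otherwise.

For an interval $I$, telescoping gives $\prod_{t\in I}y_t\le1+\sum_bp_b\prod_{t>b}y_t$ and $\prod_{t>b}y_t\le1+\sum_{a>b}p_a\prod_{b<t<a}y_t$, with all indices in $I$. Thus
$$\prod_{t\in I}y_t(e)\le1+\sum_{a\ge b,\ a,b\in I}Z(e,a,b). \tag{7}$$

**Claim 2.5.** *For every expert,*
$$\mathbf E[p_t\mid\mathcal G_{t+1}]\le\mathbf E[\min(1,\lambda\hat\phi_t)\mid\mathcal G_{t+1}]\le\min(1,\lambda\bar\phi_t),$$
*and $\sum_{b\le a}\mathbf E[Z(e,a,b)\mid\mathcal G_a]\le5p_a/\eta$.*

*Proof.* Given $\mathcal G_{t+1}$, the quantity $\hat\phi_t$ is an average of $N$ i.i.d. variables in $[0,36r]$. Convexity and $1-e^{-\eta}\ge\eta-\eta^2/2$ give
$$\mathbf E[y_t\mid\mathcal G_{t+1}]\le e^{-\eta\lambda\bar\phi_t/2}\le1-\tfrac\eta4\min(1,\lambda\bar\phi_t).$$
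So the conditional mean of $p_t$ is at most that of $(1-y_t)^+\le\min(1,\lambda\hat\phi_t)$. This proves the first assertion.

It follows that $\mathbf E[p_t\mid\mathcal G_{t+1}]\le\frac4\eta\mathbf E[1-y_t\mid\mathcal G_{t+1}]$. With this substitution, the sum over $b<a$ telescopes to at most $4p_a/\eta$. The term $b=a$ adds $p_a$. □

**Clocks.** We next define weights for the starting time of a run. We need three notions.

1. *Sources.* At time $t$, region $0$ consists of the points farther than $r$ from $O_t$. Region $o\in\{1,\dots,k\}$ is the closed ball of radius $r$ around the $O$-server $o$. Let $\alpha^i_t$ be the $D_t$-probability of region $i$. The *source* of $(e,t)$ is the first region $i$ over which the integral of $\phi_t(e,\cdot)$ is largest. It is $\mathcal G_{t+1}$-measurable and satisfies $\lambda\bar\phi_t(e)\le(k+1)N\alpha^i_t$.

2. *Phases.* For each ordered pair of distinct $O$-servers, split time greedily into phases. The *width* $\rho$ of a phase is the distance between the pair at its start, and the phase lasts while their distance stays in $[\rho/2,2\rho]$. Its *end* is the first time of the next phase, or $\infty$ if there is none. Let $P_r$ be the number of phases, over all pairs, that have a finite end and width at least $r$. Ending a phase takes movement at least $\rho/2$ by the pair, so $\sum_rrP_r=O(k\Lambda)$.

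3. *Reference times.* For $\sigma\le T+1$, define a measure $\nu_\sigma$ on times. It puts mass $1/2$ on $\sigma$. For each pair and each $n\ge1$, it adds mass $1/(4k^2n^2)$ to the $n$-th latest time before $\sigma$ that ends a phase of that pair of width at least $r$. The total mass is at most 1.

Write $\alpha^i(a,s)$ for the sum of $\alpha^i_t$ over $t\in[a,s)$ if $a<s$, and over $t\in[s,a]$ otherwise. For $a<s$, let $h(a,s)$ be the number of $r$-cells that meet $[a,s)$. Let $\Gamma(e,a,s)$ be the sum of $\min(1,\lambda\hat\phi_t(e))$ over the times $t\in(a,s)$ in the cell of $a$.

For $a<\sigma$, with $i$ the source of $(e,a)$, define the $\mathcal G_{a+1}$-measurable weight
$$\pi(e,a\mid e',\sigma)=\frac{\eta\,q_a(e',e)}{50k^2N}\sum_s\nu_\sigma(s)\left[\frac1{(1+\alpha^i(a,s))^2}+\frac{\mathbf 1\{a<s\}}{h(a,s)^2(1+\Gamma(e,a,s))^2}\right]. \tag{8}$$

An *itinerary* is a sequence of $m\ge0$ runs $(e_j,a_j,b_j)$ with $a_j<b_{j-1}$. Here $b_0=T+1$, and $e_0$ is the pair of default files. Let
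$$G_r=\sum_{\text{itineraries}}\ \prod_{j=1}^m\pi(e_j,a_j\mid e_{j-1},b_{j-1})\,Z(e_j,a_j,b_j).$$

**Claim 2.6.** $\mathbf EG_r\le2$.

*Proof.* Fix $e'$, $\sigma$ and $s$. Multiply each term in the brackets of (8) by $q_a(e',e)p_a(e)$, sum over $e$ and $a<\sigma$, and take the expectation given $\mathcal G_\sigma$.

By Claim 2.5, the first term yields at most
$$(k+1)N\sum_{i=0}^k\sum_a\frac{\alpha^i_a}{(1+\alpha^i(a,s))^2}\le2(k+1)^2N.$$
Indeed, on each side of $s$ the inner sum is at most $\int_0^\infty(1+x)^{-2}dx=1$.

For the second term, fix an expert and an $r$-cell. The $r$-cells refine the $2r$-cells, so $q_a(e',e)$ is constant on the cell. By Claim 2.5, we may replace $p_a$ by $\min(1,\lambda\hat\phi_a)$. These numbers lie in $[0,1]$ and are the successive increments of $\Gamma$ as $a$ decreases. Hence their sum, weighted by $(1+\Gamma)^{-2}$, is at most 2. Summing over experts and cells gives at most $2\sum_hh^{-2}\le4$.

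Since $2(k+1)^2N+4\le5k^2N$, we obtain
$$\sum_{e,\,a<\sigma}\mathbf E[\pi(e,a\mid e',\sigma)\,p_a(e)\mid\mathcal G_\sigma]\le\eta/10.$$
The product associated with an itinerary of length $m$ is $\mathcal G_{b_m}$-measurable. By the second part of Claim 2.5, summing over one more run multiplies its expectation by at most $1/2$. Thus $\mathbf EG_r\le\sum_m2^{-m}=2$. □

**Claim 2.7.** *There are random variables $H_r\ge0$ such that $e^{\lambda X_r}\le e^{H_r}G_r$ and*
$$\sum_{r<r_0}rH_r=O(k\ln k\ln N)(W+\Delta).$$

*Proof.* The common refinement of the $r$-pieces and the $2r$-pieces has at most $1+U_r+U_{2r}$ intervals. Apply (7) on each interval and expand the product. Each resulting term selects times $a_1\ge b_1>a_2\ge b_2>\cdots$, with at most one pair $(a_j,b_j)$ in each interval.

For each nonzero term, Lemma 2.4(c) supplies experts $e_j$ that agree with $(A^r_t,A^{2r}_t)$ on $[b_j,a_j]$. The term then equals $\prod_jZ(e_j,a_j,b_j)$, and different terms give different itineraries. It suffices to find $H_r$ such that
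$$\sum_j\ln\frac1{\pi(e_j,a_j\mid e_{j-1},b_{j-1})}\le H_r$$
for all these itineraries. We call the negative logarithm of a factor its *price*.

By Lemma 2.4(c) and $N\ge\max(k,1/\eta)$, the factors before the sum in (8) have total price $O((1+U_r+U_{2r})\ln N)$. This also absorbs any further $O(\ln N)$ per run, so we omit such amounts below.

Consider a run with expert $e=(F,F')$ and starting time $a=a_j$, and put $\sigma=b_{j-1}$. The intervals $[a,\sigma)$ of different runs are disjoint. Let $\beta_t=\Pr_{\zeta\sim D_t}[d(\zeta,S_t)>r]$.

An *absence* at an $O$-server $o$ is a maximal interval of times at which $o$ is farther than $2r$ from $S_t$. During an absence, $\alpha^o_t\le\beta_t$. Since $p_a(e)>0$, we have $\bar\phi_a(e)>0$. So by (6), if the source of $(e,a)$ is a server $o$, then $a$ lies in an absence $J$ at $o$.

*Case 1: the source is $0$.* Use $s=\sigma$ and the first term in (8). These runs have total price at most $2\sum_t\alpha^0_t$.

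*Case 2: the source is $o$ and $[a,\sigma)\subseteq J$.* The same choice has total price at most $2\sum_t\beta_t$.

*Case 3: the source is $o$ and $[a,\sigma)\not\subseteq J$.* Now $[a,\sigma)$ contains the last time of $J$. So each absence arises here for at most one run.

Let $\tau$ be the first time of $J$. We have $\tau\ge2$, because the schedules start together. Server $o$ did not serve round $\tau-1$, since otherwise it would now share a point with an $S$-server. So an $S$-server within $2r$ of $o$ moved to that request, where it joined another $O$-server $o'$. At time $\tau$,
$$2r<d(o,o')\le2r+\ell_{\tau-1}.$$
Hence the phase of $(o,o')$ containing $\tau$ has width $\rho\in[r,\,4r+2\ell_{\tau-1}]$.

Let $s$ be the smaller of $\sigma$ and the end of this phase. If $s<\sigma$, then $\nu_\sigma(s)$ has price at most $2\ln n\le2n$, where $n$ counts the phases of $(o,o')$ of width at least $r$ that end in $[s,\sigma)$. Since $[s,\sigma)\subseteq J\cup[a,\sigma)$, each phase is counted by at most two runs. The total price is $O(P_r)$.

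*Case 3a: $s\le a$.* Then $[s,a]\subseteq J$, and the first term in (8) has price at most $2\sum_{t\in J}\beta_t$. Summed over all absences, this is at most $2k\sum_t\beta_t$.

*Case 3b: $a<s$.* Use the second term in (8). Put $w=\sum_{t\in[a,s)}w_t$, so that $h(a,s)\le2+w/r$.

Let $I$ be the part of $[a,s)$ in the cell of $a$. On $I$, the configurations $F(t)$ move at most $kr$ in total, and $d(F(a),S_a)\le3r$. Applying (2) to both $F$ and $S$ gives
$$\sum_{t\in I}\hat g_t(F(t))\le2w+2kr+6r.$$
Therefore $1+\Gamma(e,a,s)=O(kN)(1+w/r)$, and the price is at most $4\ln(1+w/r)$.

For $\theta=r/(k^2\rho)\le1$, we have
$$\ln(1+w/r)\le\theta w/r+\ln(1/\theta)\le\theta w/r+\ln^+(\ell_{\tau-1}/r)+O(\ln k).$$
Let $\theta_r(t)$ be the sum of $r/(k^2\rho)$ over all phases, of all pairs, that contain $t$ and have width $\rho\ge r$. By (3), $\sum_r\theta_r(t)\le2$. The interval $[a,s)$ lies in our phase, so $\theta\le\theta_r(t)$ on it. Moreover, at most $k$ absences start at any one time. The total price in this case is thus
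$$O\Big(\sum_t\big[\theta_r(t)w_t/r+k\ln^+(\ell_t/r)\big]\Big).$$

Collecting the cases, we may take $H_r$ to be a constant times
$$(1+U_r+U_{2r})\ln N+P_r+\sum_t\Big[\alpha^0_t+k\beta_t+\frac{\theta_r(t)w_t}r+k\ln^+\frac{\ell_t}r\Big].$$
Now multiply by $r$ and sum over scales, recalling that $\alpha^0_t$ and $\beta_t$ depend on $r$. Since $\sum_{r<r_0}r=kR$, Lemma 2.4(b) bounds the first term by $O(k\ln k\ln N)(\Lambda+\Delta)$. By (3),
$$\sum_rr\alpha^0_t\le2\mathop{\mathbf E}_{\zeta\sim D_t}d(\zeta,O_t),\qquad\sum_rr\beta_t\le2\mathop{\mathbf E}_{\zeta\sim D_t}d(\zeta,S_t).$$
So the remaining terms contribute $O(kW)$. □

*Proof of Lemma 2.3.* Claims 2.6 and 2.7 and Jensen's inequality give
$$\mathbf EX_r\le\frac{36r}{\eta N}(\mathbf EH_r+\ln2).$$
Sum over $r<r_0$ and use (5). The layers are nonnegative and their sum is integrable, so sums and expectations may be interchanged. □

### 2.4. Consistency-Robustness Trade-Off

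We use the theorem of Koutsoupias & Papadimitriou (1995). On every metric space, the work function algorithm, which is lazy, pays at most $2k-1$ times the offline optimum plus a constant depending on the initial configuration.

**Theorem 2.8.** *In the setting of Theorem 2.2, $O(\varepsilon^{-2}k\log k\log(k/\varepsilon))$ samples give a $(1+\varepsilon)$-consistent and $O(k/\varepsilon)$-robust algorithm.*

*Proof.* Simulate Algorithm 1 and the work function algorithm. Call them $\mathcal A$ and $\mathcal B$, and let $\mathrm{cost}_t$ denote cost through round $t$. Let $R_t$ be the diameter of the initial points and the first $t$ requests, and put
$$\Phi_t=kR_t+\mathrm{cost}_t(\mathcal B).$$
After round $t$, the two configurations are within $\Phi_t$ of each other. Rounds with $\Phi_t=0$ cost nothing.

For $j\in\mathbb Z$, stage $j$ consists of the rounds with $2^{j-1}<\Phi_t\le2^j$. In such a round, move to the configuration of $\mathcal A$ if $\mathrm{cost}_t(\mathcal A)\le2^j/\varepsilon$, and to that of $\mathcal B$ otherwise.

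In a stage that uses $\mathcal B$, switching to it, following it and switching back cost at most $3\cdot2^j$. If $j^*$ is the last such stage, these costs sum to at most $6\cdot2^{j^*}\le6\varepsilon\,\mathrm{cost}_T(\mathcal A)$. So the total cost is at most $(1+6\varepsilon)\,\mathrm{cost}_T(\mathcal A)$.

The rounds spent following $\mathcal A$ cost at most $2\Phi_T/\varepsilon$, so the total is also at most $(2/\varepsilon+12)\Phi_T$. Since $R_T$ is at most $\Delta$ plus the offline optimum, this gives robustness. Rescaling $\varepsilon$ by a constant completes the proof. □

### 2.5. Sample Complexity Lower Bound for Uniform Metrics

**Theorem 2.9.** *Let $k\ge17$ and $0<\varepsilon\le1/12$. Suppose an algorithm uses $N$ samples and satisfies (1) for all product inputs, of all lengths, on the uniform metric with $k+1$ points. Then $N>\ln(k-1)/(576\varepsilon^2)$.*

*Proof.* Name the points $0,\dots,k$, and start the servers at $1,\dots,k$. Postponing moves never increases the cost. So we may assume that the algorithm moves a single server, and only when the request is uncovered. Exactly one point, the *hole*, is then uncovered at any time.

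Put $\gamma=6\varepsilon$. The input consists of many blocks. Each block has its own hidden index $j$, chosen independently and uniformly from $\{2,\dots,k\}$, and makes the following requests.

1. Request $0$.
2. For $i=1,\dots,k$, request $i$ with probability $\frac12-\gamma\mathbf 1\{i=j\}$, and request $0$ otherwise.
3. Request $0$, and then request the sequence $1,\dots,k$ twice.

For fixed hidden indices this is a product input. An algorithm that knows $j$ moves the hole to $j$, then to $1$ if $j$ is requested in step 2, and finally to $0$. Its expected cost is $\frac52-\gamma$ per block.

Now consider the learner, and let $Y$ be its hole after step 1. It pays 1 in step 2 if $Y$ is requested, and at least 1 during the first sweep of step 3. It also pays 1 in step 1, unless the previous block ended with the hole away from $0$. In that event it paid during the second sweep of the previous block instead. So each block can be charged an expected cost of at least $\frac52-\gamma\Pr[Y=j]$.

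When $Y$ is chosen, only the samples of this block carry information about $j$. Their mutual information with $j$ is at most $N\cdot\mathrm{KL}(\frac12-\gamma\,\|\,\frac12)\le4N\gamma^2$. If $N\le\ln(k-1)/(16\gamma^2)$, Fano's inequality gives
$$\Pr[Y=j]\le\frac{4N\gamma^2+\ln2}{\ln(k-1)}\le\frac12.$$
The learner then pays at least $\frac52-3\varepsilon$ per block, on average over the hidden indices. However, $(1+\varepsilon)(\frac52-\gamma)\le\frac52-\frac72\varepsilon$. With enough blocks, (1) fails for some choice of the indices. □

## References

Coester, C. and Tudose, A. Markov metrical task systems. arXiv:2611.37867, 2026.

Cogill, R. and Lall, S. On decentralized policies for the stochastic k-server problem. arXiv:math/0605188, 2006.

Dehghani, S., Ehsani, S., HajiAghayi, M., Liaghat, V., and Seddighin, S. Stochastic k-server: How should Uber work? In *ICALP*, 2017.

Diakonikolas, I., Kontonis, V., Tzamos, C., Vakilian, A., and Zarifis, N. Learning online algorithms with distributional advice. In *ICML*, 2021.

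Fakcharoenphol, J., Rao, S., and Talwar, K. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3), 2004.

Fiat, A., Rabani, Y., and Ravid, Y. Competitive k-server algorithms. *Journal of Computer and System Sciences*, 48(3), 1994.

Guo, C., Huang, Z., Tang, Z. G., and Zhang, X. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. In *COLT*, 2021.

Herbster, M. and Warmuth, M. K. Tracking the best expert. *Machine Learning*, 32(2), 1998.

Jin, B., Kesselheim, T., Ma, W., and Singla, S. Sample complexity of posted pricing for a single item. arXiv:2406.00819, 2024.

Koutsoupias, E. and Papadimitriou, C. H. On the k-server conjecture. *Journal of the ACM*, 42(5), 1995.

Manasse, M. S., McGeoch, L. A., and Sleator, D. D. Competitive algorithms for server problems. *Journal of Algorithms*, 11(2), 1990.

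Talagrand, M. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

*The competitive ratio of stochastic k-server*. arXiv:2612.11992, 2026.

*The randomized k-server conjecture is true, for i.i.d. requests*. arXiv:2612.20155, 2026.
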